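\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{\Large\bf Exact Rates for Multiple Solutions to the Behrens-Fisher
Likelihood Equations in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood equations for the common mean of two $p$-variate normal
populations with unrestricted covariance matrices can have several real
solutions. For every $p$ and all true means and covariance matrices, we
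determine the limit law of the number of solutions. The probability of each
count is shown to be either exponentially small or asymptotic to a constant
times a power of the sample size, and we give the power and the constant.
For equal means we also find the exact exponential rate of the worst-case
probability of multiple solutions, whenever $p$ is of smaller order than
both sample sizes. This rate comes from a sharp, dimension-free threshold
for the likelihood ratio statistic, below which the solution is unique.
\end{abstract}

\section{Introduction}

In the multivariate Behrens-Fisher problem, independent samples of sizes $n$
and $m$ from $N_p(\mu_X,\Sigma_1)$ and $N_p(\mu_Y,\Sigma_2)$ are used to test
\[
H_0:\mu_X=\mu_Y \quad\text{vs.}\quad H_1:\mu_X\ne\mu_Y .
\]
Let $N=n+m$, and let $M$ be the number of real solutions to the likelihood
equations of the null model. For $p=1$ these equations reduce to a cubic
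\citep{sugiura}, and \citet{drton} found the limit of $P(M=3)$ at every
parameter value. Off the discriminant curve of the cubic the limit is $0$ or
$1$, and under $H_0$ it is $0$. His Theorem~6 treats the curve itself: the
limit is $1/2$ at smooth points and $0$ at the cusps, where no rate is given.
For $p=1$ and $n=m$, \citet{eaton} showed that the probability of
multimodality under a fixed null distribution decreases geometrically. For
general $p$, \citet{buot} proved that there are almost surely $2p+1$ complex
solutions and that $P(M=1)\to1$ under $H_0$. We know of no earlier treatment
of the critical parameter values for $p>1$, where several roots, of
multiplicities up to $2p+1$, can be degenerate at once.

Our main result, Theorem~\ref{thm:main}, covers all dimensions and all
parameter values, and it sharpens limits to asymptotic equivalents. It shows
that a population root of multiplicity $k$ splits into $j\ge3$ real sample
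roots, for $j\le k$ and $k-j$ even, with probability asymptotic to an
explicit constant times
\[
N^{-(j-1)(j-2)/[4(k-j+2)]},
\]
and that the exponents add over distinct roots. At the cusps studied by Drton
the rate is $N^{-1/4}$. In dimension $p$, the probability $P(M>1)$ can tend
to zero as slowly as $N^{-1/(4p)}$. The proof has two ingredients. The first
is that the sufficient statistic always unfolds all multiple roots fully and
simultaneously (Proposition~\ref{prop:versal}). The second is a divided
difference inequality that identifies the scale on which a root splits
(Lemma~\ref{lem:scale}).

We also sharpen the results under $H_0$. \citet{sundberg} connected flat and
multimodal likelihoods in curved exponential families with lack of fit.
Proposition~\ref{prop:threshold} is an exact form of this principle for our
model: in any dimension, $M>1$ forces the likelihood ratio statistic to be at
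least
\begin{equation}\label{eq:L}
L_{n,m}=n\log\Big(1+\frac{3m}{2n+m}\Big)+m\log\Big(1+\frac{3n}{n+2m}\Big).
\end{equation}
We deduce that the largest null probability of multiple solutions is
$\exp\{-(1+o(1))L_{n,m}/2\}$ whenever $p=o(\min(n,m))$, with no condition on
$n/m$ (Theorem~\ref{thm:null}).

\section{Solving the likelihood equations}\label{sec:solve}

Assume $\min(n,m)>p$. Let $\bar X,\bar Y$ be the sample means and $S_1,S_2$
the sample covariance matrices with divisors $n,m$. Put $d=\bar X-\bar Y$.
Almost surely, $\vartheta=(d,S_1,S_2)$ lies in the open set $\Theta$ of
triples made of a vector and two positive definite matrices. In this section
$\alpha=n/N$ and $\beta=1-\alpha$; the algebra is valid for any
$\alpha\in(0,1)$.

\subsection{A univariate equation}

Let $Q_1(\mu)=(\bar X-\mu)^TS_1^{-1}(\bar X-\mu)$ and
$Q_2(\mu)=(\bar Y-\mu)^TS_2^{-1}(\bar Y-\mu)$. Given a common mean $\mu$, the
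likelihood equations for the covariance matrices have the unique solutions
$S_1+(\bar X-\mu)(\bar X-\mu)^T$ and $S_2+(\bar Y-\mu)(\bar Y-\mu)^T$. Hence
$M$ is the number of critical points in $\R^p$ of
\[
F(\mu)=\alpha\log(1+Q_1(\mu))+\beta\log(1+Q_2(\mu));
\]
see \citet[Proposition 2.1]{buot}. The likelihood ratio statistic, that is,
twice the difference of the maximized log-likelihoods, is $\Lambda=N\min F$.

All critical points lie on one curve. This curve also underlies the algorithm
of \citet{belloni}, and it is the ridgeline that \citet{ray} used for normal
mixtures. Put $A_1=\beta S_1$, $A_2=\alpha S_2$ and, for $t>0$,
\[
v_t=(A_1+tA_2)^{-1}d,\qquad \mu_t=\bar X-A_1v_t=\bar Y+tA_2v_t,\qquad
G(t)=d^Tv_t .
\]
With the operator $\D h=\beta th+t^2h'=t^{2-\beta}(t^\beta h)'$, define
\begin{equation}\label{eq:g}
g(t)=g(t;\vartheta,\alpha)=t-1+\D G(t)=\D K(t),\qquad
K(t)=\frac1\beta+\frac1{\alpha t}+G(t).
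\end{equation}
Passing to a basis in which $A_2=I$ and $A_1$ is diagonal, we find
\begin{equation}\label{eq:pf}
G(t)=\sum_{i=1}^q\frac{w_i}{t+\lambda_i},\qquad
g(t)=t-1+\sum_{i=1}^q\frac{w_i\,t(\beta\lambda_i-\alpha t)}{(t+\lambda_i)^2},
\end{equation}
where $0\le q\le p$, all $w_i>0$, and the $\lambda_i>0$ are distinct. Let
$\Pi(t)=\prod_i(t+\lambda_i)$. By a \emph{root} of $g$ we always mean a zero
in $(0,\infty)$.

\begin{lemma}\label{lem:reduce}
The map $t\mapsto\mu_t$ is a bijection from the roots of $g$ to the critical
points of $F$, with inverse $\mu\mapsto(1+Q_2(\mu))/(1+Q_1(\mu))$. Every root
satisfies
\begin{equation}\label{eq:range}
(1+d^TS_1^{-1}d)^{-1}\le t\le 1+d^TS_2^{-1}d .
\end{equation}
The sum of the multiplicities of the roots is odd and at most $2q+1$. For
normal samples, all roots are almost surely simple.
\end{lemma}

\begin{proof}
The equation $\nabla F(\mu)=0$ reads
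$tA_1^{-1}(\bar X-\mu)=A_2^{-1}(\mu-\bar Y)$ with
$t=(1+Q_2(\mu))/(1+Q_1(\mu))$. For fixed $t$ this linear equation has the
single solution $\mu_t$, which minimizes $tQ_1/\beta+Q_2/\alpha$. Now
$Q_1(\mu_t)=\beta v_t^TA_1v_t$, $Q_2(\mu_t)=\alpha t^2v_t^TA_2v_t$,
$G=v_t^T(A_1+tA_2)v_t$ and $G'=-v_t^TA_2v_t$. Therefore
\[
g(t)=t(1+Q_1(\mu_t))-(1+Q_2(\mu_t)),
\]
which gives the bijection. The minimizing property gives
$Q_1(\mu_t)\le Q_1(\bar Y)$ and $Q_2(\mu_t)\le Q_2(\bar X)$, hence
\eqref{eq:range}. By \eqref{eq:pf}, $g\Pi^2$ is a monic polynomial of degree
$2q+1$ that is negative at $0$. This proves the claim about multiplicities.

Replacing $d$ by $\sqrt r\,d$ turns $g$ into $t-1+r\D G$. A multiple root at
$t\ne1$ makes $1/r$ one of the finitely many critical values of the rational
function $\D G/(1-t)$. A multiple root at $t=1$ occurs for at most one $r$.
Since $\vartheta$ has a density, integration in polar coordinates for $d$
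shows that multiple roots have probability zero.
\end{proof}

\subsection{The discriminant}

The discriminant is the set of $\vartheta$ at which $g$ has a multiple root.
To describe it locally, fix $\theta\in\Theta$ and $\alpha$. Let
$t_1<\dots<t_s$ be the roots of $g(\cdot\,;\theta,\alpha)$ and
$k_1,\dots,k_s$ their multiplicities. Keeping the $t_a$ fixed, form the
vector $z=z(\vartheta,\alpha')$ of Taylor coefficients
\begin{equation}\label{eq:z}
z_{a,i}=\frac{1}{i!}\,g^{(i)}(t_a;\vartheta,\alpha'),\qquad
1\le a\le s,\quad 0\le i\le k_a-2 .
\end{equation}
Then $z(\theta,\alpha)=0$, and simple roots contribute no coordinates. In the
language of singularity theory \citep{arnold}, the next result says that the
multiple roots are simultaneously versally unfolded. It needs no genericity
assumption.

\begin{proposition}\label{prop:versal}
The differential of $\vartheta\mapsto z(\vartheta,\alpha)$ at $\theta$ is
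surjective.
\end{proposition}

\begin{proof}
If $q=0$, then $g=t-1$ and $z$ is empty. Let $q\ge1$. Rescaling the component
of $d$ in an eigenspace of $A_1$, or shifting the eigenvalue, varies $w_i$ or
$\lambda_i$ in \eqref{eq:pf} separately. So the directional derivatives of
$G$ at $\theta$ include the span of the functions $(t+\lambda_i)^{-1}$ and
$(t+\lambda_i)^{-2}$. This span is
$\mathcal E=\{R/\Pi^2: R \text{ a polynomial},\ \deg R\le 2q-1\}$.

We claim that a nonzero $h=R/\Pi^2+cK$ in the $(2q+1)$-dimensional space
$\mathcal E\oplus\R K$ has at most $2q$ positive zeros, counted with
multiplicity. This is clear for $c=0$. For $c\neq0$ it follows from Rolle's
theorem, because
\[
(\Pi^2h)^{(2q)}(t)=c\,(2q)!\Big(\frac1\beta+
\frac{\Pi(0)^2}{\alpha t^{2q+1}}\Big)\ne0\qquad(t>0).
\]
Thus every Hermite interpolation problem on $(0,\infty)$ with at most $2q+1$
conditions is solvable in this space. As $\sum_a k_a\le 2q+1$, we may
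prescribe $h^{(i)}(t_a)$ for all $a$ and $0\le i\le k_a-1$.

Now $(\D h)^{(i)}(t_a)$ equals $t_a^2h^{(i+1)}(t_a)$ plus a combination of
lower derivatives. So we may prescribe $(\D h)^{(i)}(t_a)$ for all $a$ and
$0\le i\le k_a-2$. Since $\D K=g$ vanishes to order $k_a$ at $t_a$, these
values do not change when $h$ is replaced by $h-cK\in\mathcal E$.
\end{proof}

Lemma~\ref{lem:reduce} contains the only restrictions on the multiplicities,
so every case considered in Section~\ref{sec:large} does occur.

\begin{proposition}\label{prop:patterns}
Let $\alpha\in(0,1)$, and let $k_1,\dots,k_s$ be positive integers with odd
sum $2q+1\le2p+1$. For some $\theta\in\Theta$, these are the multiplicities
of the roots of $g$.
\end{proposition}

\begin{proof}
For $q=0$ take $d=0$. Let $q\ge1$ and $B\sim\mathrm{Beta}(\beta,\alpha)$. The
binomial series gives $t^{-\beta}=\sum_i E[B^i](1-t)^i$ near $t=1$. The
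Gauss-Lobatto rule for the law of $B$ has nodes
$0=x_0<x_1<\dots<x_{q+1}=1$ and positive weights $\pi_i$, and it is exact for
polynomials of degree at most $2q+1$ \citep[\S1.4]{gautschi}. Hence
\[
\tilde K(t):=\sum_{i=0}^{q+1}\frac{\pi_i}{1-x_i+x_it}
=t^{-\beta}+O\big((t-1)^{2q+2}\big).
\]
Put $t_*=\beta\pi_0/(\alpha\pi_{q+1})$. Then
$K(t)=\tilde K(t/t_*)/(\beta\pi_0)$ has the form given by \eqref{eq:g} and
\eqref{eq:pf}, and any function of this form arises from a triple with
diagonal matrices. The function $g=t^{2-\beta}(t^\beta K)'$ vanishes to order
at least $2q+1$ at $t_*$, so $f:=g\Pi^2=(t-t_*)^{2q+1}$.

Now vary the $w_i$ and $\lambda_i$. Let $\bar t$ be the mean of the complex
zeros of $f$, and write $f(\bar t+x)=x^{2q+1}+\sum_{i<2q}\gamma_ix^i$. At the
point just constructed, first-order changes of $\bar t$ and of the factor
$\Pi^2$ contribute only multiples of $x^{2q}$. So the differential of
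$(\gamma_i)$ is that of $z$, followed by multiplication by $\Pi(t_*+x)^2$
modulo $x^{2q}$. It is surjective by the proof of
Proposition~\ref{prop:versal}. Therefore all small vectors $(\gamma_i)$ are
attained, including those of $\prod_a(x-y_a)^{k_a}$ for small
$y_1<\dots<y_s$ with $\sum_a k_ay_a=0$.
\end{proof}

\subsection{Finite-sample bound}

\begin{proposition}\label{prop:threshold}
If $M>1$, then $\Lambda\ge L_{n,m}$. For all $n,m>p\ge1$, the number
$L_{n,m}$ is the infimum of $\Lambda$ over the data sets with $M>1$.
\end{proposition}

\begin{proof}
Let $\hat\mu$ minimize $F$, and let $x\mapsto\hat\mu+xe$ be a line through a
second critical point. The strictly convex quadratics
$q_i(x)=(1+Q_i(\hat\mu+xe))/(1+Q_i(\hat\mu))$ satisfy $q_i(0)=1$ and
$\alpha q_1'(0)+\beta q_2'(0)=0$. The two derivatives are nonzero, as
otherwise $0$ would be the only critical point of $F$ on the line. After
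rescaling $e$,
\[
q_1(x)=1-2\beta x+\beta b_1x^2,\qquad q_2(x)=1+2\alpha x+\alpha b_2x^2
\]
with $b_1,b_2>0$. The minima of $q_1$ and $q_2$ are $1-\beta/b_1$ and
$1-\alpha/b_2$, while $q_i\ge1/(1+Q_i(\hat\mu))$. Hence $b_1>\beta$,
$b_2>\alpha$, and
\[
F(\hat\mu)\ge\Psi(b_1,b_2):=-\alpha\log(1-\beta/b_1)-\beta\log(1-\alpha/b_2).
\]
The critical points of $F$ on the line are the zeros of
\begin{equation}\label{eq:cubic}
\frac{\alpha q_1'q_2+\beta q_2'q_1}{2\alpha\beta}
=x\Big[b_1b_2x^2+\big((1+\alpha)b_1-(1+\beta)b_2\big)x+b_1+b_2-2\Big].
\end{equation}
So the quadratic in brackets has a nonnegative discriminant. With
$\rho=b_1/b_2$ and $H=((1+\alpha)\rho-1-\beta)^2+8\rho$, this means
$b_1+b_2\le H/(4\rho)$, or
\[
b_1\le\frac{H}{4(1+\rho)},\qquad b_2\le\frac{H}{4\rho(1+\rho)}.
\]
Let $H_1=(1+\alpha)\rho+\alpha$ and $H_2=\beta\rho+1+\beta$. Expanding gives
$H-4\beta(1+\rho)=H_1^2$ and $H-4\alpha\rho(1+\rho)=H_2^2$. Since $\Psi$
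decreases in each argument,
\[
F(\hat\mu)\ge\psi(\rho):=\log H-2\alpha\log H_1-2\beta\log H_2 .
\]
Differentiation yields
\[
\psi'(\rho)=\frac{8\alpha\beta(1+\rho)\big((1+\alpha)\rho-1-\beta\big)}
{HH_1H_2},
\]
so $\psi$ is smallest at $\rho_0=(1+\beta)/(1+\alpha)$. There $H=8\rho_0$,
$H_1=2$ and $H_2=2\rho_0$. Thus
$\Lambda\ge N\log2+(n-m)\log\rho_0=L_{n,m}$.

For sharpness let $p=1$ and $0<\tau\le1/8$, and put
\begin{equation}\label{eq:family}
\begin{gathered}
b_1=\tfrac23(1-\tau)(1+\beta),\qquad b_2=\tfrac23(1-\tau)(1+\alpha),\\
\bar X=\frac1{b_1},\qquad \bar Y=-\frac1{b_2},\qquad
A_1=\frac{b_1-\beta}{b_1^2},\qquad A_2=\frac{b_2-\alpha}{b_2^2}.
\end{gathered}
\end{equation}
Both $b_1-\beta$ and $b_2-\alpha$ are at least $1/6$. We have
$1+Q_1=q_1/(1-\beta/b_1)$ and $1+Q_2=q_2/(1-\alpha/b_2)$, so
$F(0)=\Psi(b_1,b_2)$. By \eqref{eq:cubic}, $F$ has the three critical points
$0$ and $\pm\sqrt{2\tau/(b_1b_2)}$. At $\tau=0$ we have $N\Psi=L_{n,m}$, and
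for $0\le\tau\le1/8$ the partial derivatives of $\Psi$ are $O(\alpha\beta)$.
Therefore
\begin{equation}\label{eq:near}
\Lambda\le N\Psi(b_1,b_2)\le L_{n,m}+C\tau\min(n,m)
\end{equation}
with an absolute constant $C$. For $p>1$, append zeros to the means and
identity blocks to $A_1$ and $A_2$. This changes neither $g$ nor $\min F$.
\end{proof}

For example, if $n=m$, then the solution is unique whenever
$\Lambda<N\log 2$. The threshold also gives a bound that is free of the
covariance matrices.

\begin{corollary}\label{cor:bound}
Let $B_1\sim\mathrm{Beta}(\frac{n-p}2,\frac p2)$ and
$B_2\sim\mathrm{Beta}(\frac{m-p}2,\frac p2)$ be independent. Under $H_0$,
\[
P(M>1)\le P\big(-n\log B_1-m\log B_2\ge L_{n,m}\big).
\]
\end{corollary}

\begin{proof}
Let $\mu$ be the true mean. Then $\Lambda\le NF(\mu)$. The variables
$(n-1)Q_1(\mu)$ and $(m-1)Q_2(\mu)$ are independent one-sample Hotelling
statistics, so $1/(1+Q_i(\mu))$ is distributed as $B_i$.
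\end{proof}

\section{Large-sample results}\label{sec:large}

We first show that Corollary~\ref{cor:bound} has the correct exponent.

\begin{theorem}\label{thm:null}
Let $n,m,p$ vary so that $p/\min(n,m)\to0$. Then
\[
\log\sup_{H_0}P(M>1)=-\tfrac12L_{n,m}\,(1+o(1)),
\]
where the supremum is over all common means and all positive definite
$\Sigma_1,\Sigma_2$. For $n=m$ the supremum is thus $2^{-n+o(n)}$.
\end{theorem}

\begin{proof}
Let $\nu=\min(n,m)$, and keep $\alpha=n/N$, $\beta=m/N$. By \eqref{eq:L},
$L_{n,m}\ge\nu\log2$.

\emph{Upper bound.} Fix $r\in(0,1)$. Since $p=o(n)$ and
$(\log\Gamma)'(x)=\log x+o(1)$ as $x\to\infty$,
\[
E\,B_1^{-rn/2}=\frac{\Gamma(n/2)}{\Gamma((n-p)/2)}\cdot
\frac{\Gamma(((1-r)n-p)/2)}{\Gamma((1-r)n/2)}=e^{O(p)} .
\]
The same holds for $E\,B_2^{-rm/2}$. Corollary~\ref{cor:bound} and Markov's
inequality give $\sup_{H_0} P(M>1)\le\exp\{-rL_{n,m}/2+o(\nu)\}$, and $r$ can
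be taken arbitrarily close to $1$.

\emph{Lower bound.} We use the standard change of measure argument of large
deviation theory. By passing to subsequences, assume that $\beta$ converges
in $[0,1]$. Fix $\tau\in(0,1/8]$. Let $P_1$ be the law of the data when the
population means and the matrices $\beta\Sigma_1$, $\alpha\Sigma_2$ are the
means and the matrices $A_1,A_2$ of \eqref{eq:family}, extended to dimension
$p$ as above.

The population function $g$ has the three roots
$t(x)=(1+Q_2(x))/(1+Q_1(x))$ with $x=0,\pm\sqrt{2\tau/(b_1b_2)}$, and
$\mu_{t(x)}=x$. All these quantities extend continuously to $\beta\in[0,1]$.
So the limit $g_\infty$ of $g$ has three distinct roots. They are simple
because the numerator of $g_\infty$ is a cubic. Choose four positive points
at which $g_\infty$ alternates in sign.

The eigenvalues of $\beta\Sigma_1$ and $\alpha\Sigma_2$ stay in a compact
subset of $(0,\infty)$. Under $P_1$, therefore,
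$E|d-Ed|^2=O(p/(N\alpha\beta))=O(p/\nu)$. Moreover,
$\beta(S_1-\Sigma_1)$ and $\alpha(S_2-\Sigma_2)$ have operator norm
$O_P(\sqrt{p/\nu})$, since the singular values of an $(n-1)\times p$ standard
normal matrix are within $\sqrt p+O_P(1)$ of $\sqrt{n-1}$
\citep[Theorem II.13]{davidson}. So the sample version of $g$ converges in
probability to $g_\infty$ at the four points, and $P_1(M>1)\to1$.

Obtain $P_0$ in $H_0$ from $P_1$ by replacing the law $N(\mu,\sigma^2)$ of
the first coordinate of each observation by $N(0,\sigma^2+\mu^2)$. Each
replacement adds $\frac12\log(1+\mu^2/\sigma^2)$ to the Kullback-Leibler
divergence, so $\mathrm{KL}(P_1\|P_0)=N\Psi(b_1,b_2)/2$. The data processing
inequality and \eqref{eq:near} give
\[
-P_1(M>1)\log P_0(M>1)\le \mathrm{KL}(P_1\|P_0)+\log2
\le\tfrac12L_{n,m}+C\tau\nu+\log2 .
\]
Divide by $L_{n,m}$, pass to the limit, and let $\tau\to0$.
\end{proof}

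We turn to arbitrary parameters. From now on $p$ and
$\theta=(\mu_X-\mu_Y,\Sigma_1,\Sigma_2)$ are fixed,
$\hat\theta=(\bar X-\bar Y,S_1,S_2)$, and
\begin{equation}\label{eq:ratio}
\alpha_N:=n/N=\alpha+o(N^{-1/2}),\qquad 0<\alpha<1,\quad\beta=1-\alpha .
\end{equation}
This is the condition on the sample sizes in \citet[Theorem 6]{drton}. The
symbols $g$, $v_t$, $t_a$ and $k_a$ refer to $(\theta,\alpha)$, and
$c_a=g^{(k_a)}(t_a)/k_a!\neq0$. Plain $c$ and $C$ denote positive constants
that may change from line to line.

\begin{lemma}\label{lem:density}
The density of $\sqrt N(\hat\theta-\theta)$ converges locally uniformly to
that of a nondegenerate centered normal vector $U$. For some $\eta>0$ and all
large $N$, it is at most $Ce^{-c|u|^2}$ on $\{|u|\le\eta\sqrt N\}$. The
probability that $\hat\theta$ lies outside a given neighborhood of $\theta$
is $O(e^{-cN})$.
\end{lemma}

\begin{proof}
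The three components of $\hat\theta$ are independent, and the first is normal
with covariance $\Sigma_1/n+\Sigma_2/m$. The matrix
$S=\Sigma_1^{-1/2}S_1\Sigma_1^{-1/2}$ has the Wishart density
\[
\kappa_n(\det S)^{-(p+2)/2}
\exp\big\{-\tfrac n2(\tr S-\log\det S-p)\big\}.
\]
By Stirling's formula, $\kappa_nn^{-p(p+1)/4}$ has a positive limit. Also
$\tr S-\log\det S-p=\frac12\tr[(S-I)^2]+O(|S-I|^3)$ near $I$. The same applies
to $S_2$, and the first two claims follow. The last follows from Chernoff
bounds for the entries of $\hat\theta$.
\end{proof}

Write $U=(U_0,U_1,U_2)$. The three parts are independent, $U_0$ has
covariance $\Sigma_1/\alpha+\Sigma_2/\beta$, and
$\mathrm{Cov}(x^TU_1x,y^TU_1y)=2(x^T\Sigma_1y)^2/\alpha$. For $U_2$, replace
$\Sigma_1,\alpha$ by $\Sigma_2,\beta$. The image $Z$ of $U$ under the
differential of \eqref{eq:z} has coordinates
\begin{equation}\label{eq:Z}
Z_{a,i}=\frac1{i!}(\D\dot G)^{(i)}(t_a),\qquad
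\dot G(t)=2v_t^TU_0-v_t^T(\beta U_1+\alpha tU_2)v_t .
\end{equation}
By Proposition~\ref{prop:versal}, $Z$ is a nondegenerate normal vector.

The next lemma says how small the low-order Taylor coefficients must be for a
multiple root to split.

\begin{lemma}\label{lem:scale}
Let $1\le l\le k-2$ with $k-l$ even, and let $\kappa,\delta>0$. Suppose that
a smooth function $h$ on an interval centered at $0$ has at least $l+1$
distinct zeros and satisfies
\[
\kappa^{-1}x^{k-l}-\delta\le h^{(l)}(x)\le\kappa x^{k-l}+\delta .
\]
Then $|h^{(i)}(0)|\le C\delta^{(k-i)/(k-l)}$ for $0\le i<l$, where $C$
depends only on $k,l,\kappa$.
\end{lemma}

\begin{proof}
Let $x_0,\dots,x_l$ be distinct zeros, and let $(T_0,\dots,T_l)$ be uniform
on the probability simplex. By the Hermite-Genocchi formula \citep{deboor},
$E\,h^{(l)}(\sum_i T_ix_i)$ is $l!$ times the divided difference of $h$ at
these points, which is zero. Hence $E(\sum_i T_ix_i)^{k-l}\le\kappa\delta$.
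As $k-l$ is even, the left side is the $(k-l)$th power of a norm of
$(x_0,\dots,x_l)$. So $r=\max_i|x_i|\le C\delta^{1/(k-l)}$, and
$|h^{(l)}|\le C\delta$ on $[-r,r]$. By Rolle's theorem, each $h^{(i)}$ with
$i<l$ has a zero in $[-r,r]$. Thus $\sup|h^{(i)}|\le2r\sup|h^{(i+1)}|$ on
this interval, and downward induction on $i$ finishes the proof.
\end{proof}

For $k,l$ as in the lemma, let
\[
V_{k,l}=\mathrm{vol}\Big\{u\in\R^l:\ x^k-x^l+\sum_{i=0}^{l-1}u_ix^i
\text{ has $l+2$ distinct real zeros}\Big\}.
\]
The $l$th derivative of such a polynomial has two real zeros, so $l+2$ is the
largest possible count. Lemma~\ref{lem:scale} with $\delta=l!$ shows that
$V_{k,l}<\infty$. For small $\tau>0$, the polynomial
$x^k-\prod_{i=1}^l(x-i\tau)$ has $l$ simple zeros near $0$ and one near each
of $\pm1$. These persist under perturbation, so $V_{k,l}>0$.

\begin{definition}\label{def:split}
A splitting is an integer vector $\bj=(j_1,\dots,j_s)$ such that
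$0\le j_a\le k_a$ and $k_a-j_a$ is even for all $a$. Its size is
$|\bj|=\sum_a j_a$, and its exponent is
\[
e(\bj)=\sum_{a=1}^s e_a,\qquad e_a=\frac{l_a(l_a+1)}{4(k_a-l_a)},\qquad
l_a=\max(j_a-2,0).
\]
Let $Z^\circ=(Z_{a,i})_{i<l_a}$ have density $\phi$. The constant of $\bj$ is
\[
C(\bj)=\phi(0)\,E\Big[\prod_{a=1}^sW_a\;\Big|\;Z^\circ=0\Big],\qquad
W_a=\begin{cases}
\mathbf 1\{c_aZ_{a,0}>0\},& j_a=0,\\
1,& j_a=1,\\
\mathbf 1\{c_aZ_{a,0}<0\},& j_a=2,\\
V_{k_a,l_a}|c_a|^{l_a}\big(-Z_{a,l_a}/c_a\big)_+^{\,l_a+2e_a},& j_a\ge3 .
\end{cases}
\]
If $Z^\circ$ is empty, then $\phi(0)=1$ and there is no conditioning.
\end{definition}

Since $Z$ is nondegenerate, $0<C(\bj)<\infty$. Let $s_0$ be the number of odd
$k_a$. The sizes of the splittings are exactly the odd numbers from $s_0$ to
$\sum_a k_a$.

\begin{theorem}\label{thm:main}
Let $p\ge1$ and $\theta\in\Theta$ be arbitrary, and let $N\to\infty$ subject
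to \eqref{eq:ratio}.
\begin{enumerate}
\item If $j$ is odd and $s_0\le j\le k_1+\dots+k_s$, then
\[
P(M=j)\sim C_j^*\,N^{-e_j^*},\qquad e_j^*=\min_{|\bj|=j}e(\bj),\qquad
C_j^*=\sum_{|\bj|=j,\ e(\bj)=e_j^*}C(\bj).
\]
\item For every other $j$, $P(M=j)=O(e^{-cN})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We assign each sample root to a population root, take the Taylor coefficients
\eqref{eq:z} as coordinates, rescale them, and apply dominated convergence.
Write $\epsilon=N^{-1/2}$ and $\hat g=g(\cdot\,;\hat\theta,\alpha_N)$.

\emph{Step 1: Localization.} Choose disjoint compact intervals
$I_a\subset(0,\infty)$, centered at the $t_a$, on which
$g^{(k_a)}/(k_a!\,c_a)\in[2/3,3/2]$. For $(\vartheta,\alpha')$ close enough
to $(\theta,\alpha)$, the function $\tilde g=g(\cdot\,;\vartheta,\alpha')$
has the following properties. It satisfies
\begin{equation}\label{eq:top}
\tilde g^{(k_a)}/(k_a!\,c_a)\in[1/2,2]\quad\text{on } I_a .
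\end{equation}
It has the sign of $g$ at the endpoints of each $I_a$. By \eqref{eq:range}
and compactness, it has no root outside the $I_a$.

Let $M_a$ be the number of roots of $\hat g$ in $I_a$. If
$(\hat\theta,\alpha_N)$ is this close to $(\theta,\alpha)$, then
$M=\sum_a M_a$, and $M_a\le k_a$ by Rolle's theorem. The roots are almost
surely simple, so the signs at the endpoints show that $k_a-M_a$ is even. By
Lemma~\ref{lem:density}, $(M_1,\dots,M_s)$ is therefore a splitting of size
$M$ outside an event of probability $O(e^{-cN})$. This proves (ii), and (i)
will follow from
\begin{equation}\label{eq:joint}
P(M_1=j_1,\dots,M_s=j_s)\sim C(\bj)N^{-e(\bj)}
\quad\text{for every splitting }\bj .
\end{equation}
Indices with $k_a=1$ impose no condition, and we ignore them below.

\emph{Step 2: Coordinates.} By Proposition~\ref{prop:versal}, there is a
linear function $y$ of $\vartheta-\theta$ such that $\vartheta\mapsto(z,y)$
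has an invertible differential at $(\theta,\alpha)$. The inverse function
theorem gives an inverse $\vartheta(z,y,\alpha')$, smooth in all arguments,
for $(z,y)$ in a small closed ball about $0$ and $\alpha'$ near $\alpha$.
Take the ball so small that, for large $N$, Step~1 and the density bound of
Lemma~\ref{lem:density} apply on its image $O_N$ under
$\vartheta(\cdot,\cdot,\alpha_N)$. For large $N$ the set $O_N$ contains a
fixed neighborhood of $\theta$, so we may restrict to the event
$\{\hat\theta\in O_N\}$.

On this event let $\xi=(z,y)/\epsilon$, evaluated at
$(\hat\theta,\alpha_N)$. Let $\varphi_N$ be the density of $\xi$ on this
event, extended by zero. By \eqref{eq:ratio},
$(\hat\theta-\theta)/\epsilon$, viewed as a function of $\xi$, converges
locally uniformly to an invertible linear map. Its Jacobian is uniformly
bounded and converges locally uniformly to that of the limit. Moreover,
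uniformly on the event,
\begin{equation}\label{eq:compare}
c|\xi|-1\le|\hat\theta-\theta|/\epsilon\le C(1+|\xi|).
\end{equation}
By Lemma~\ref{lem:density}, $\varphi_N$ converges locally uniformly to a
normal density $\varphi$ whose $z$-marginal is the density of $Z$, and
\begin{equation}\label{eq:gauss}
\varphi_N(\xi)\le Ce^{-c|\xi|^2}\quad\text{for all }\xi .
\end{equation}

\emph{Step 3: Rescaling.} Fix $\bj$ and put
$\omega_a=\epsilon^{1/(k_a-l_a)}$. Substitute
$\xi_{a,i}=\omega_a^{l_a-i}u_{a,i}$ for $i<l_a$. Denote these new variables
by $u^\circ$, the remaining coordinates of $\xi$ by $u'$, and let
$u=(u^\circ,u')$. The Jacobian is
$\prod_a\omega_a^{l_a(l_a+1)/2}=N^{-e(\bj)}$. Hence \eqref{eq:joint} amounts
to
\begin{equation}\label{eq:integral}
\int\mathbf 1\{M_a=j_a\text{ for all }a\}\,\varphi_N(\xi(u))\,du
\longrightarrow C(\bj).
\end{equation}

\emph{Step 4: Pointwise limit.} Fix $u$. Then
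$\varphi_N(\xi(u))\to\varphi(0,u')$. Fix $a$ and drop it from
$k_a,l_a,\omega_a$. Consider $h_N(x)=\omega^{-k}\hat g(t_a+\omega x)$. Its
$i$th Taylor coefficient at $0$ equals $u_{a,i}$ for $i\le l$. For $l<i<k$ we
have $\hat g^{(i)}(t_a)=O(\epsilon)$ by \eqref{eq:compare}, so the
coefficient is $O(\omega^{i-l})$. Finally, $h_N^{(k)}\to k!\,c_a$ locally
uniformly. Thus $h_N$ converges in $C^1$ on compact sets to
\[
h_a(x)=c_ax^k+\sum_{i=0}^lu_{a,i}x^i .
\]
By \eqref{eq:top}, the Taylor remainder of order $k$ of $h_N$ has modulus at
least $|c_a||x|^k/2$ whenever $t_a+\omega x\in I_a$. The lower coefficients
are bounded, so the zeros of $h_N$ in this range stay bounded. The real zeros
of $h_a$ are simple unless $u_{a,0}$ takes one of finitely many values
determined by the other coefficients. So for almost every $u$, the count
$M_a$ eventually equals the number of real zeros of $h_a$.

\emph{Step 5: Domination.} Suppose the integrand in \eqref{eq:integral} is
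nonzero at $u$, and put $R=1+|\xi|$. Consider an index $a$ with $l\ge1$.
Since $k-l$ is even, Taylor's formula and the choice of $I_a$ show that
$g^{(l)}(t_a+x)/c_a$ lies between two fixed positive multiples of $x^{k-l}$
for $t_a+x\in I_a$. By \eqref{eq:ratio} and \eqref{eq:compare},
$|\hat g^{(l)}-g^{(l)}|\le C\epsilon R$ on $I_a$. As $\hat g$ has $l+2$ roots
there, Lemma~\ref{lem:scale} applies to $\hat g(t_a+x)/c_a$ and gives
\[
\omega^{k-i}|u_{a,i}|=|z_{a,i}|\le C(\epsilon R)^{(k-i)/(k-l)}
\le C\omega^{k-i}R^{k},\qquad i<l .
\]
Since also $|u'|\le R$, we obtain $|u|\le CR^{2p+1}$. By \eqref{eq:gauss},
the integrand is at most $C\exp\{-c|u|^{2/(2p+1)}\}$. This bound is
integrable and does not depend on $N$.

\emph{Step 6: The constant.} By Steps 4 and 5, the integral in
\eqref{eq:integral} converges to
\[
\int\mathbf 1\{h_a\text{ has $j_a$ real zeros for all }a\}\,
\varphi(0,u')\,du^\circ\,du' .
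\]
If $j_a\le2$, then $h_a=c_ax^k+u_{a,0}$. The indicator for $a$ then agrees
almost everywhere with $W_a$, with $u$ in place of $Z$.

If $j_a\ge3$, put $b=-u_{a,l}/c_a$. For $b<0$ the derivative $h_a^{(l)}$ has
no real zero, so $h_a$ has at most $l$ real zeros. For $b>0$, substitute
$x=b^{1/(k-l)}\tilde x$ and $u_{a,i}=c_ab^{(k-i)/(k-l)}\tilde u_i$. This
turns $h_a$ into a multiple of
$\tilde x^k-\tilde x^l+\sum_{i<l}\tilde u_i\tilde x^i$. As
$\sum_{i<l}(k-i)/(k-l)=l+2e_a$, integration over $(u_{a,i})_{i<l}$ gives
$V_{k,l}|c_a|^lb^{l+2e_a}$, which is again $W_a$. Integrating over $u'$ now
gives $C(\bj)$.
\end{proof}

\begin{corollary}\label{cor:limit}
Under the assumptions of Theorem~\ref{thm:main}, $M$ converges in
distribution to
\[
s_0+2\sum_{a:\,k_a\text{ even}}\mathbf 1\{c_aZ_{a,0}<0\},
\]
and $E[M]\to s$. In particular, $P(M=1)\to1$ if and only if $g$ has a single
root. If that root has multiplicity $k\ge3$, then
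$P(M>1)\sim C_3^*N^{-1/(2k-2)}$.
\end{corollary}

\begin{proof}
The splittings with exponent zero are those with all $j_a\le2$, which gives
the limit law. Each indicator has mean $1/2$ and $1\le M\le2p+1$, which gives
the next two claims. If $s=1$, then $e_3^*=1/(2k-2)$ and $e_j^*$ increases
strictly with $j$.
\end{proof}

By Proposition~\ref{prop:patterns}, the case $k=2p+1$, with rate
$N^{-1/(4p)}$, occurs for every $p$ and $\alpha$. For $p=1$, the smooth
points of the discriminant curve have a double and a simple root, and the
cusps have a triple root. Corollary~\ref{cor:limit} thus contains both parts
of Drton's theorem.

For $p=2$, the following table lists the degenerate cases with
$\sum_a k_a=5$. A number is a limit, a power of $N$ is an exact order, and
``exp'' means exponentially small. In the last row,
$\gamma=\arcsin(r)/(2\pi)$, where $r\in(-1,1)$ is the correlation of the
variables $c_aZ_{a,0}$ at the two double roots.
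\[
\begin{array}{l|ccc}
\text{multiplicities}&P(M=1)&P(M=3)&P(M=5)\\ \hline
5&1&N^{-1/8}&N^{-3/2}\\
4,1&1/2&1/2&N^{-3/4}\\
3,2&1/2&1/2&N^{-1/4}\\
3,1,1&\text{exp}&1&N^{-1/4}\\
2,1,1,1&\text{exp}&1/2&1/2\\
2,2,1&1/4+\gamma&1/2-2\gamma&1/4+\gamma
\end{array}
\]

As a last example we evaluate the constant at the cusp simulated in
\citet[Figure~2]{drton}, where $p=1$, $n=m$, both variances are $1$, and
$\mu_X-\mu_Y=2$. Here $g(t)=(t-1)^3/(t+1)^2$, so $t_1=1$ and $c_1=1/4$.
Formula \eqref{eq:Z} gives $Z_{1,0}=U_1-U_2$ and $Z_{1,1}=U_1-U_0$, where
$U_0,U_1,U_2$ are independent $N(0,4)$. Thus $\phi(0)=1/(4\sqrt\pi)$, and
$Z_{1,1}$ is $N(0,6)$ given $Z_{1,0}=0$. The cubic $x^3-x+u$ has three
distinct real zeros exactly when $|u|<2/(3\sqrt3)$, so
$V_{3,1}=4/(3\sqrt3)$. A standard normal variable $\zeta$ has
$E\,\zeta_+^{3/2}=2^{-1/4}\Gamma(5/4)/\sqrt\pi$. With $N=2n$,
Theorem~\ref{thm:main} gives
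\[
P(M=3)\sim\frac{\Gamma(1/4)}{6^{3/4}\,\pi}\;n^{-1/4}\approx0.301\,n^{-1/4}.
\]

\end{document}
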